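\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\BR}{\mathrm{BayesRegret}}

\title{Bayesian Regret of Online Bottleneck Learning\\ via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a minimax path in a network whose $d$ edges have Gaussian weights with unknown means. {\AA}kerblom, Hoseini and Haghir Chehreghani proved that Thompson Sampling has Bayesian regret $\mathcal{O}(d\sqrt{T\log T})$ for this problem over $T$ time steps. We prove their theorem in a few lines, from one Cauchy--Schwarz inequality and a harmonic sum, with no confidence bounds or tail estimates. The proof gives the explicit bound $d\sqrt{2T(1+\log T)}$ for every horizon. We then show that a variant of the argument improves the rate to $\mathcal{O}(\sqrt{dT\log d})$.
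\end{abstract}

\section{Introduction}

A route through a road or communication network is often only as good as its worst link, which is called its bottleneck. When the edge weights are known, the best route in this sense is a minimax path. When they are random and their means are unknown, an agent has to learn them by traveling. It then faces a combinatorial semi-bandit problem: each trip reveals the weights along one path and costs the largest of them.

Thompson Sampling (TS) \cite{thompson} handles such problems by drawing parameters from the posterior distribution and acting optimally for the draw. {\AA}kerblom, Hoseini and Haghir Chehreghani \cite{ahc} applied it to minimax paths and bounded its Bayesian regret by $\mathcal{O}(d\sqrt{T\log T})$. Theirs is the only proof of this theorem that we know of. Following Russo and Van Roy \cite{rvr}, it places confidence bounds around the empirical path costs and splits the regret into three terms. Two of these account for failures of the confidence bounds. Controlling them takes Hoeffding's inequality, a union bound over edges, times and sample counts, and a monotonicity theorem for truncated Gaussian means. Related Bayesian bounds are known for Lipschitz rewards with bounded feedback \cite{huyuk} and for additive rewards with Gaussian process priors \cite{sandberg}.

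Outside the bottleneck setting, several analyses work directly with the posterior variance. The closest to ours is that of Takeno et al.\ \cite{takeno} for Gaussian process optimization. They use the Cauchy--Schwarz inequality to separate a standardized posterior sample from the posterior standard deviation, and then bound the two factors with a tail estimate and an information gain lemma. For linear bandits, Kalkanl{\i} and \"Ozg\"ur \cite{kalkanli} and Hamidi and Bayati \cite{hamidi} avoid confidence sets through a matrix form of the Cauchy--Schwarz inequality. Zhu, Duchi and Van Roy \cite{zhu} standardize the difference between the sampled and true parameters, as we do, and continue with $\chi^2$ concentration and an elliptical potential lemma. In these four works, the expected reward is linear in the unknown parameter or function, so their theorems do not cover an expected maximum.

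In this paper, we carry the separation of \cite{takeno} over to the individual edges of the network, where neither factor needs an auxiliary result. One factor is a harmonic sum, and the other is a sum of $dT$ second moments, each equal to $2$. Two earlier observations lead to this point, and we reprove both: the posterior sampling identity used by Osband, Russo and Van Roy \cite{osband}, and the shift inequality for a maximum used in \cite{ahc}. The entire proof is in Section~\ref{sec:analysis}. Section~\ref{sec:sharper}, which is not needed for it, sharpens the rate.

\section{Network Bottleneck Model}

We begin by recalling the model of \cite{ahc}, first with fixed weights and then with random ones.

\subsection{Minimax paths with known weights}

Let $G=(V,E)$ be a directed or undirected graph with real edge weights $w_e$, and fix a source and a different target node. The bottleneck weight of a path $p$ is $\max_{e\in p}w_e$. A minimax path minimizes this quantity among the paths from the source to the target.

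\subsection{Gaussian model for unknown weights}

Each edge $e$ has an unknown mean $\theta_e^*$, drawn independently of the others from a known prior $\mathcal{N}(m_e,s_e^2)$. The values $m_e\in\mathbb{R}$ and $s_e>0$ are arbitrary. An observation of $e$ equals $\theta_e^*$ plus fresh, independent $\mathcal{N}(0,\sigma_e^2)$ noise, where $\sigma_e$ is known and, as in \cite{ahc}, $0<\sigma_e\le 1$. The posterior remains a product of Gaussians, and an observation $x$ of $e$ changes its factor from $\mathcal{N}(\mu,\varsigma^2)$ to $\mathcal{N}(\mu_{\mathrm{new}},\varsigma_{\mathrm{new}}^2)$, where
\begin{equation}\label{eq:update}
\frac{1}{\varsigma_{\mathrm{new}}^2}=\frac{1}{\varsigma^2}+\frac{1}{\sigma_e^2},
\qquad
\frac{\mu_{\mathrm{new}}}{\varsigma_{\mathrm{new}}^2}=\frac{\mu}{\varsigma^2}+\frac{x}{\sigma_e^2}.
\end{equation}
This also holds when edges are chosen adaptively, because the selection probabilities depend only on past data and cancel in Bayes' rule.

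\section{Online Learning Framework}

In bandit terms, the edges form a set $\mathcal{A}$ of $d$ \emph{base arms}, and the paths form a family $\mathcal{I}$ of \emph{super arms}. We use no other property of the graph, so $\mathcal{I}$ may be any family of nonempty sets with union $\mathcal{A}$. (Edges on no feasible path are discarded.) At each time step $t\in[T]$, the agent plays some $\bm{a}_t\in\mathcal{I}$, observes every base arm in it, and pays the largest observed value. Under a mean vector $\bm{\theta}$, the expected cost of $\bm{a}$ is
\[
f_{\bm{\theta}}(\bm{a}):=\mathbb{E}_{\bm{W}}\Big[\max_{i\in\bm{a}}\,(\theta_i+W_i)\Big],
\qquad W_i\sim\mathcal{N}(0,\sigma_i^2)\text{ independent}.
\]
Averaging over the prior, the noise and the randomness of the agent, we define
\[
\BR(T):=\sum_{t\in[T]}\E{f_{\bm{\theta}^*}(\bm{a}_t)-\min_{\bm{a}\in\mathcal{I}}f_{\bm{\theta}^*}(\bm{a})}.
\]
These expectations are finite, since $|f_{\bm{\theta}}(\bm{a})|\le\sum_i(|\theta_i|+1)$. Logarithms are natural.

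\subsection{Thompson Sampling for the expected bottleneck}

Algorithm~\ref{alg:ts} is the exact-objective algorithm of \cite{ahc}. As in the analysis there, the initial plays belong to the history and regret is counted from $t=1$. Appendix~\ref{app:init} covers the other possible conventions.

\begin{algorithm}[ht]
\caption{TS with the exact bottleneck objective \cite{ahc}}\label{alg:ts}
\begin{algorithmic}[1]
\State Observe every base arm by playing a super arm through it. Let $\mu_{i,0},\varsigma_{i,0}^2$ be the resulting posterior parameters.
\For{$t=1,\dots,T$}
\State Draw $\tilde{\theta}_{i,t}\sim\mathcal{N}(\mu_{i,t-1},\varsigma_{i,t-1}^2)$ independently for $i\in\mathcal{A}$.
\State Play $\bm{a}_t\in\arg\min_{\bm{a}\in\mathcal{I}}f_{\tilde{\bm{\theta}}_t}(\bm{a})$.
\State Obtain $\bm{\mu}_t,\bm{\varsigma}_t$ by applying Eq.~\ref{eq:update} to each $i\in\bm{a}_t$.
\EndFor
\end{algorithmic}
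\end{algorithm}

By construction, given the history before step $t$, the sample $\tilde{\bm{\theta}}_t$ and the true vector $\bm{\theta}^*$ are independent draws from the same posterior.

\subsection{Regret analysis via second moments}\label{sec:analysis}

The following is Theorem 1 of \cite{ahc}, with an explicit constant.

\begin{theorem}\label{thm:main}
For every $T\ge1$, Algorithm~\ref{alg:ts} satisfies $\BR(T)\le d\sqrt{2T(1+\log T)}$.
\end{theorem}

For each base arm $i$ and time step $t$, define the standardized sampling error
\[
Z_{i,t}:=\frac{\theta_i^*-\tilde{\theta}_{i,t}}{\varsigma_{i,t-1}}.
\]
Given the history, the numerator is the difference of two independent $\mathcal{N}(\mu_{i,t-1},\varsigma_{i,t-1}^2)$ variables. Hence $Z_{i,t}\sim\mathcal{N}(0,2)$, conditionally and therefore also unconditionally. We first bound the regret by these errors.

\begin{lemma}\label{lem:regret}
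$\BR(T)\le\E{\sum_{t\in[T]}\max_{i\in\bm{a}_t}\varsigma_{i,t-1}|Z_{i,t}|}$.
\end{lemma}

\begin{proof}
Since $\bm{\theta}^*$ and $\tilde{\bm{\theta}}_t$ have the same distribution,
\[
\E{\min_{\bm{a}\in\mathcal{I}}f_{\bm{\theta}^*}(\bm{a})}
=\E{\min_{\bm{a}\in\mathcal{I}}f_{\tilde{\bm{\theta}}_t}(\bm{a})}
=\E{f_{\tilde{\bm{\theta}}_t}(\bm{a}_t)}.
\]
Step $t$ thus contributes $\mathbb{E}[f_{\bm{\theta}^*}(\bm{a}_t)-f_{\tilde{\bm{\theta}}_t}(\bm{a}_t)]$ to the regret. For all $\bm{\theta},\bm{\theta}'$ and $\bm{a}$, we have
\[
\max_{i\in\bm{a}}(\theta_i+W_i)\le\max_{i\in\bm{a}}(\theta'_i+W_i)+\max_{i\in\bm{a}}|\theta_i-\theta'_i|.
\]
Averaging over $\bm{W}$ gives $f_{\bm{\theta}}(\bm{a})-f_{\bm{\theta}'}(\bm{a})\le\max_{i\in\bm{a}}|\theta_i-\theta'_i|$, which we apply to $\bm{\theta}^*$, $\tilde{\bm{\theta}}_t$ and $\bm{a}_t$.
\end{proof}

Next, the variance of a base arm shrinks whenever it is played.

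\begin{lemma}\label{lem:variance}
If $t$ is the $k$-th time step with $i\in\bm{a}_t$, then $\varsigma_{i,t-1}^2\le1/k$.
\end{lemma}

\begin{proof}
Counting the initial plays, $i$ has been observed at least $k$ times before step $t$. By Eq.~\ref{eq:update}, each observation added $1/\sigma_i^2\ge1$ to the reciprocal of its variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Bound the maximum in Lemma~\ref{lem:regret} by a sum, apply the Cauchy--Schwarz inequality to the expectation and sums jointly, and use Lemma~\ref{lem:variance} and $\mathbb{E}[Z_{i,t}^2]=2$:
\begin{align*}
\BR(T)
&\le\E{\sum_{i\in\mathcal{A}}\sum_{t\in[T]}\mathbf{1}\{i\in\bm{a}_t\}\,\varsigma_{i,t-1}\cdot|Z_{i,t}|}\\
&\le\E{\sum_{i\in\mathcal{A}}\;\sum_{t:\,i\in\bm{a}_t}\varsigma_{i,t-1}^2}^{1/2}\;
\E{\sum_{i\in\mathcal{A}}\sum_{t\in[T]}Z_{i,t}^2}^{1/2}\\
&\le\left(d\sum_{k=1}^{T}\frac1k\right)^{1/2}(2dT)^{1/2}
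\;\le\; d\sqrt{2T(1+\log T)}.\qedhere
\end{align*}
\end{proof}

The errors $Z_{i,t}$ are not independent of the selected path. This causes no difficulty, because the path appears only in the first factor, whose sum is bounded for every possible sequence of paths. For comparison, the proof in \cite{ahc} assumes $T\ge d$ and yields $8d+16d\sqrt{2T\log T}$. Like that bound, Theorem~\ref{thm:main} is uniform in the prior means and variances. It is smaller for every $T$ and needs no relation between $T$ and $d$.

\subsection{A sharper rate via higher moments}\label{sec:sharper}

Replacing the maximum by a sum charges each time step to all edges of the path, although one edge suffices. Charging only that edge, and using H\"older's inequality in place of Cauchy--Schwarz, gives the following bound. It is proved in Appendix~\ref{app:sharper}.

\begin{theorem}\label{thm:sharper}
For every $T\ge1$, Algorithm~\ref{alg:ts} satisfies $\BR(T)\le6\sqrt{dT(2+\log d)}$.
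\end{theorem}

Both devices have precedents. Chen, Wang and Yuan \cite{chen} charge a round to a single base arm, and Lattimore and Gy\"orgy \cite{lattimore} use exponents other than two in Bayesian regret analysis. In \cite{ahc}, the rate of Theorem~\ref{thm:main} is described as tight up to polylogarithmic factors, with reference to the lower bounds of \cite{kveton}. Those lower bounds concern additive rewards, and Theorem~\ref{thm:sharper} shows that for bottleneck costs the dependence on $d$ can be improved.

\section{Conclusion}

We gave a short proof of the Bayesian regret bound for Thompson Sampling on minimax paths. The regret is at most the error of the posterior sample along the selected path, and the second moment of that error is enough to control it. Higher moments improve the bound to $\mathcal{O}(\sqrt{dT\log d})$. Like the original theorem, both results concern the exact objective and do not address the computational cost of minimizing it.

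\appendix
\section{Technical Details of the Extensions}

\subsection{Proof of Theorem~\ref{thm:sharper}}\label{app:sharper}

Let $j_t\in\bm{a}_t$ attain the maximum in Lemma~\ref{lem:regret}, with ties broken by a fixed order. Put $S_t:=\varsigma_{j_t,t-1}$ and $M_t:=\max_{i\in\mathcal{A}}|Z_{i,t}|$. By Lemma~\ref{lem:regret} and H\"older's inequality,
\begin{equation}\label{eq:holder}
\BR(T)\le\E{\sum_{t\in[T]}S_tM_t}
\le\E{\sum_{t\in[T]}S_t^{3/2}}^{2/3}\;\E{\sum_{t\in[T]}M_t^3}^{1/3}.
\end{equation}

For the first factor, let $k_t:=|\{\tau\in[t]:j_\tau=j_t\}|$. The base arm $j_t$ lies in at least $k_t$ of $\bm{a}_1,\dots,\bm{a}_t$, so $S_t^2\le1/k_t$ by Lemma~\ref{lem:variance}. The pairs $(j_t,k_t)$ are distinct, so each positive integer occurs at most $d$ times among $k_1,\dots,k_T$. The $r$-th smallest of these numbers is therefore at least $r/d$, and
\[
\sum_{t\in[T]}S_t^{3/2}\le\sum_{r=1}^{T}(d/r)^{3/4}\le4d^{3/4}T^{1/4}.
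\]

For the second factor, let $q:=2+\lfloor\log d\rfloor$, so that $2q\ge3$ and $d^{1/q}\le e$. Since $Z_{i,t}\sim\mathcal{N}(0,2)$, the arithmetic--geometric mean inequality gives
\[
\E{Z_{i,t}^{2q}}=2^q\cdot1\cdot3\cdots(2q-1)\le(2q)^q.
\]
By Jensen's inequality and $M_t^{2q}\le\sum_iZ_{i,t}^{2q}$,
\[
\E{M_t^3}^{1/3}\le\E{M_t^{2q}}^{1/(2q)}\le\big(d\,(2q)^q\big)^{1/(2q)}\le\sqrt{2eq}.
\]

Substituting both estimates in Eq.~\ref{eq:holder}, we obtain
\[
\BR(T)\le\big(4d^{3/4}T^{1/4}\big)^{2/3}\,T^{1/3}\sqrt{2eq}
=4^{2/3}\sqrt{2e}\,\sqrt{dTq}.
\]
The theorem follows from $4^{2/3}\sqrt{2e}<6$ and $q\le2+\log d$. \qed

\subsection{Conventions for the initial plays}\label{app:init}

Counting the regret of the initial plays adds a finite term that does not depend on $T$.

Alternatively, the initial plays may be skipped, or their feedback ignored, so that the first sample comes from the prior. The variance of base arm $i$ is then $s_i^2$ at its first play and at most $1/(k-1)$ at its $k$-th play for $k\ge2$. The proof of Theorem~\ref{thm:main} is otherwise unchanged and gives
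\[
\BR(T)\le d\sqrt{2T\Big(1+\log T+\frac1d\sum_{i\in\mathcal{A}}s_i^2\Big)}.
\]
Some dependence on the prior is unavoidable in this variant. With two singleton super arms and priors $\mathcal{N}(0,s^2)$, the first step alone has regret $s/\sqrt{\pi}$.

\end{document}
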